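# Instance-Optimal Boosting for Sparse and Low-Rank Tensor Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize, for each coefficient tensor of bounded order and rank, how accurately it can be learned from Gaussian predictors by low-degree polynomials, and we attain this accuracy in polynomial time. The answer is the largest height of a *barrier*, a system of matrix inequalities describing where stagewise learning stops. A boosting algorithm that knows only a bound on the rank attains it. No polynomial estimator of polylogarithmic degree does better on the tensors with the same weights and angles and comparable ℓ₁ norms. The bounds match up to polylogarithmic factors in the sample size. They hold at every noise level, including zero, and need no incoherence, identifiability or conditioning assumption. For order $N$, dimension $I$ and $s$-sparse components, the worst-case rate is $\sigma^2\min(s,\sqrt I)^N/M$ with $M$ samples. Components can also reveal one another: some tensors are learned from about $s$ samples, although one of their components alone needs about $s^N$.

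## 1 Introduction

Tensor regression predicts a scalar from an array of features through $y=\langle\mathcal X,\mathcal W\rangle+\text{noise}$. Because $\mathcal W$ has many more entries than there are samples, it is usually assumed to have low CP rank [1]. He et al. [2] also make each unit-rank component sparse and read it as a pathway from features to outcome. They extract the pathways one at a time by a stagewise procedure, SURF, which starts from a single entry, and they relate its iterates to coordinate-wise minima of a penalized loss. This leaves three questions open. How many samples does a fast procedure need? Is growing the model from a few entries the best strategy? Is anything lost by treating the pathways separately?

Earlier work gives partial answers. Combining convex penalties does essentially no better than using the best one alone [3]. For sparse rank-one matrices, alternating minimization is nearly optimal when the factors have dominant entries [4], and [5] trades this assumption against sample size and asks whether it is necessary. Xu, Wang and Eldar [6, 7] obtain upper bounds for sparse PCA and CCA that depend on the whole magnitude profile, by enlarging the support gradually. Guarantees for sparse tensors of higher rank use conditions on the spectrum or on a projection step [8, 9]. On the negative side, low-degree lower bounds are known for detection in dense unit-rank regression [10] and for sparse tensor PCA [11, 12]. For rank-one matrices with a fixed prior, constant-degree polynomials match message passing [13]. Tsirkas, Wang and Zadik [14] characterize the low-degree error in additive Gaussian models whose priors have nonnegative low-order cumulants. None of these results gives matching bounds for an arbitrary low-rank coefficient, whose components may overlap, cancel, and mix sparse with dense factors.

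In this paper we give such bounds. We define a quantity $H(\mathcal W,\sigma,M)$, construct a stagewise algorithm that attains it, and prove that low-degree estimators cannot improve on it. We then evaluate $H$ for a single pathway with any profile, for the sparse CP model of [2], and for an example in which separating the pathways is costly. The lower bound is an unconditional theorem about polynomials. Such bounds are standard evidence of computational hardness [15], but they do not rule out all efficient algorithms [16].

## 2 Preliminaries on Tensors and Cumulants

Tensors lie in $\mathbb R^{I_1\times\cdots\times I_N}$, and $P=\prod_nI_n$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\circ$ for the outer product, and $\times_n$ for multiplication by a matrix in mode $n$. The order $N\ge2$ and the rank bound $R$ are fixed. Positive constants $C,c$ depend only on them and may change from line to line.

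**Definition 1 (Factor Space).** Let $W_{(n)}$ be the mode-$n$ unfolding of $\mathcal W$. Its column space is $U_n$, and $S_n$ indexes its nonzero rows. We regard vectors of $U_n$ as elements of $\mathbb R^{S_n}$ when convenient.

**Definition 2 (Entrywise Product).** The entrywise product is $\odot$, and $\Gamma^{\odot j}$ is the $j$-th entrywise power. By Schur's product theorem, $0\preceq F\preceq F'$ and $0\preceq G\preceq G'$ imply $0\preceq F\odot G\preceq F'\odot G'$.

**Definition 3 (Cumulant).** The joint cumulant of scalar random variables is
$$\kappa(x_1,\dots,x_d)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{b\in\pi}\mathbb E\prod_{a\in b}x_a,\tag{1}$$
where $\pi$ ranges over partitions of $[d]$. For vectors it is the tensor of cumulants of their coordinates, and $\kappa_d(x)=\kappa(x,\dots,x)$.

A cumulant vanishes if its arguments fall into two independent nonempty families. We also use the Leonov–Shiryaev formula [17]. If variables are arranged in groups, the joint cumulant of the group products is $\sum_\pi\prod_{b\in\pi}\kappa(x_a:a\in b)$. The sum is over partitions of all the variables for which the incidence graph between blocks and groups is connected.

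## 3 Sparse and Low-Rank Tensor Regression

### 3.1 Model Formulation

We observe
$$y^m=\langle\mathcal X^m,\mathcal W\rangle+\sigma\varepsilon^m,\qquad m=1,\dots,M,$$
where $\sigma\ge0$, and the $\varepsilon^m$ and the entries of the $\mathcal X^m$ are independent standard Gaussians. We assume $\mathcal W\ne0$ and $\dim U_n\le R$ for all $n$. The latter holds whenever the CP rank is at most $R$. Put $L=\log_2(4MP)$ and $A=3^{R+1}$.

A constant estimator is perfect on one tensor, so a lower bound must involve a family of tensors. We use the following one.

**Definition 4 (Copy).** A matrix is *admissible* if its columns are orthonormal and its absolute row and column sums are at most $A$. A *copy* of $\mathcal W$ is a tensor $\mathcal W\times_1O_1\cdots\times_NO_N$, where each $O_n\in\mathbb R^{I_n\times S_n}$ is admissible and has at most $(R+1)|S_n|$ nonzero rows.

With $A=1$, this would only relabel the features and change their signs. In general, a CP decomposition supported on the sets $S_n$ is carried to one with exactly the same weights and inner products between factors. The $\ell_1$ and $\ell_\infty$ norms of each factor change by a factor of at most $A$. So the penalty that [2] assigns to each pathway is preserved up to a constant.

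### 3.2 Barriers: Where Stagewise Learning Stops

A *split* of mode $n$ is a pair $K_n\in\mathbb R^{R|S_n|\times S_n}$, $Q_n\in\mathbb R^{S_n\times S_n}$ whose vertical stack is admissible. We think of $K_nu$ as the learned part of $u$, and of $Q_nu$ as the unlearned part.

**Definition 5 (Barrier).** Take a split and a positive semidefinite matrix $V_n\in\mathbb R^{I_n\times I_n}$ for each mode, and set
$$\Gamma_n=\gamma\,Q_nW_{(n)}\Big(\bigotimes_{l\ne n}V_l\Big)W_{(n)}^\top Q_n^\top .$$
These form a *barrier at level* $\gamma>0$ if, for all $n$, all $i\in S_n$, all $u\in U_n$ and all odd $j\ge1$,
$$(\Gamma_n)_{ii}\le1,\tag{2}$$
$$u^\top V_nu\ \ge\ \max\Big\{\|K_nu\|^2,\ \|Q_nu\|_\infty^2,\ \frac{\|u\|^2}{\sqrt{I_n}},\ \frac{(Q_nu)^\top\Gamma_n^{\odot j}(Q_nu)}{I_n}\Big\}.\tag{3}$$
The *height* of the barrier is $h=\|\mathcal W\|^2-\|\mathcal W\times_1K_1\cdots\times_NK_N\|^2$. With $\sup\emptyset=0$, define
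$$H(\mathcal W,\sigma,M)=\sup\{h:\ \text{some barrier has height }h\text{ and level }\gamma\text{ with }\gamma(\sigma^2+h)\ge M\}.$$

The matrix $V_n$ measures how strongly each direction can be probed. The four terms in (3) come from using what has been learned, guessing one coordinate, using a spectral method, and exploiting correlations below the noise level. Condition (2) says that no unlearned coordinate stands out even with all these probes. The factor $\sigma^2+h$ appears because unlearned signal acts as noise. Barriers are analogues of fixed points of state evolution [18], with terms added for guessing and for unfolding methods [19].

A barrier remains a barrier at any lower level. Since the stacked matrices are isometries,
$$\max_n\|\mathcal W\times_nQ_n\|^2\le h\le\sum_n\|\mathcal W\times_nQ_n\|^2.\tag{4}$$

## 4 Stagewise Weighted Low-Rank Learning (SWELL)

Like SURF, our algorithm starts from a few coordinates and lets progress in one mode assist the others. It keeps one weight matrix per mode, shared by all pathways.

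Divide the data into $CL^3$ batches of equal size $M_0$. Given the current estimate $\widehat{\mathcal W}$, a *sketch* is
$$\mathcal Y=\widehat{\mathcal W}+\frac1{M_0}\sum_m\big(y^m-\langle\mathcal X^m,\widehat{\mathcal W}\rangle\big)\mathcal X^m,$$
computed on a fresh batch. Given matrices $Q$ and $V$, a *Gram sketch* for mode $n$ is $G=QY_{(n)}VY_{(n)}'^\top Q^\top$, computed from two fresh sketches. Let $\zeta=(MP)^{-10}$. Each $C$ below is a sufficiently large constant.

**Algorithm 1 (SWELL).** *Input:* the data and $R$. *Output:* $\widehat{\mathcal W}$.

Start from $\widehat{\mathcal W}=0$ and repeat the following stage $\lceil CL\rceil$ times.

1. *Noise level.* Let $\hat\rho$ be the mean squared residual on a fresh batch. Set $\nu^2=CL(\hat\rho+\zeta\|\widehat{\mathcal W}\|^2)/M_0$ and $\beta=C\nu^2$.

2. *Runs.* Make one run for each choice of anchor sets $J_n\subseteq[I_n]$ with $|J_n|\le R$. All runs use the same batches. A run starts from $V_n=I_n^{-1/2}\mathrm{Id}+\sum_{i\in J_n}e_ie_i^\top$ and has $\lceil CL\rceil$ rounds. In a round, do the following for each mode $n$, with $V$ equal to $\bigotimes_{l\ne n}V_l$ divided by its Frobenius norm.

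   - *Selection step.* Set $Q=\mathrm{Id}$, let $K$ be empty, and repeat $R$ times:
     - Draw a Gram sketch $G$. Let $i^*$ maximize $G_{ii}$, and put $\hat\mu=\max(G_{i^*i^*},0)^{1/2}$.
     - Let $x$ be column $i^*$ of $G$, with entries of magnitude at most $\nu(\hat\mu+4\nu)$ set to zero.
     - Let $\Pi$ be the orthogonal projection onto the span of the restrictions of $x$ to the sets $\{i:2^k\le|x_i|<2^{k+1}\}$, $k\in\mathbb Z$.
     - Append the rows of $\Pi Q$ to $K$, and replace $Q$ by $(\mathrm{Id}-\Pi)Q$.
   - *Weighting step.* Draw Gram sketches $G_1,G_2,\dots$ with the final $Q$. For odd $j\le\log_2I_n$, let $E_j$ be the positive semidefinite part of the symmetrization of $\beta^{-j}G_1\odot\cdots\odot G_j$. At the end of the round, add $K^\top K+I_n^{-1}\sum_jQ^\top E_jQ$ to $V_n$.

3. *Refit.* For each run, take in each mode the span of the rows of all its matrices $K$, and form the tensor product of these spaces. Project a fresh sketch onto the space of each run. The projection of largest norm is the new $\widehat{\mathcal W}$.

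**Computational Analysis.** A stage has $O(P^R)$ runs. Each run uses $O(L^2)$ products and symmetric eigendecompositions of matrices with $O(P)$ rows and columns. The cost is therefore polynomial in $M$ and $P$ for fixed $R$. We have not optimized the exponent or the powers of $L$.

## 5 Optimality Analysis

All proofs are in Appendix A. Lemmas 1–3 hold on one event of probability at least $1-1/(MP)$ when $M\ge L^C$. The first two show that the selection and weighting steps work toward (2) and (3). In both, $Z=QW_{(n)}V^{1/2}$ with the final $Q$.

**Lemma 1.** *The matrices $K,Q$, restricted to $S_n$, form a split. Moreover $\operatorname{rank}K\le CL$, and every row of $Z$ has norm at most $C\nu$.*

**Lemma 2.** *The entries of $ZZ^\top/\beta$ have magnitude at most $1/2$, and $\|E_j\|\le I_n$. For $u\in U_n$ and $x=Qu$,*
$$x^\top(ZZ^\top/\beta)^{\odot j}x\le x^\top E_jx+C\sqrt{I_n}\,\|u\|^2 .$$

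**Lemma 3.** *In every stage there is a barrier at level $\gamma=1/(\nu^2L^C)$, of some height $h$, such that the new estimate has squared error at most $2h+2/\gamma$.*

Iterating Lemma 3 gives the upper bound.

**Theorem 1.** *Suppose $M'=M/L^C\ge1$. With probability at least $1-1/(MP)$, SWELL returns an estimate with*
$$\|\widehat{\mathcal W}-\mathcal W\|^2\le3H(\mathcal W,\sigma,M')+\sigma^2/M'+(MP)^{-10}\|\mathcal W\|^2 .$$

For the lower bound, assume $|S_n|\le I_n/(2R)$. Any tensor satisfies this after padding its dimensions by a constant factor. A barrier then defines a random copy as follows. Put $K_n$ on the first $R|S_n|$ coordinates of mode $n$. Send the rows of $Q_n$ to the other $p_n\ge I_n/2$ coordinates by a uniformly random injection with independent random signs. Do this independently for each mode, and call the resulting matrices $O_n$ and the copy $\mathcal W'$.

The mean of $\mathcal W'$ is its fixed block $\mathcal W\times_1K_1\cdots\times_NK_N$. So $\Delta=\mathcal W'-\mathbb E\mathcal W'$ always satisfies $\|\Delta\|^2=h$. Lemmas 4 and 5 bound the cumulants of $\Delta$. Bounds of the type in Lemma 4 are familiar for random permutations [20], and we prove the form we need.

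**Lemma 4.** *Let $\ell\ge2$, let $x_1,\dots,x_\ell\in[-1,1]^p$, and let $\Xi$ be a uniform signed permutation matrix. Suppose $|\sum_i\prod_{a\in b}x_{a,i}|\le\eta\sqrt p$ for every $b\subseteq[\ell]$ of even size containing $1$. Then $\|\kappa(\Xi x_1,\dots,\Xi x_\ell)\|\le\ell^{C\ell}(1+\eta)$.*

**Lemma 5.** *If $\gamma h\ge1$, then $\|\kappa_d(\Delta)\|\le d^{Cd}\sqrt{\gamma h}\,\gamma^{-d/2}$ for all $d\ge2$.*

The next lemma builds on the cumulant method of [15] and the dual certificates of [21]. Its proof uses the randomness of the design, which is why it allows $\sigma=0$.

**Lemma 6.** *Let $D\ge2$, $\gamma h\ge1$ and $\gamma(\sigma^2+h)\ge MD^C$. If the data are generated from $\mathcal W'$, every polynomial map $f$ of degree at most $D$ in the data satisfies $\mathbb E\|f-\mathcal W'\|^2\ge h/2$.*

**Theorem 2.** *Suppose $|S_n|\le I_n/(2R)$ for all $n$. Let $f$ be a polynomial estimator of degree at most $D$ in $M$ samples, where $D\ge2$. Its coefficients may depend on $\mathcal W$ and $\sigma$. Then*
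$$\operatorname{Risk}(f):=\sup_{\mathcal W'\text{ a copy of }\mathcal W}\mathbb E_{\mathcal W'}\|f-\mathcal W'\|^2\ \ge\ \tfrac12H(\mathcal W,\sigma,MD^C)-\sigma^2/M .$$

Together the theorems give instance optimality. If $f$ uses $M_1$ samples and SWELL uses $M\ge M_1(DL)^C$ samples, then with high probability
$$\|\widehat{\mathcal W}-\mathcal W\|^2\le6\operatorname{Risk}(f)+7\sigma^2/M_1+(MP)^{-10}\|\mathcal W\|^2 .$$

## 6 Examples

**One Pathway.** Let $\mathcal W=w_1\circ\cdots\circ w_N$ with unit factors, and let $s=\max_n|S_n|$. Write $a_n(k)$ for the sum of the $k$ largest squared entries of $w_n$. For integers $k$, define
$$q_n(k)=\min\Big\{1,\max\big(a_n(k),\sqrt{k/I_n}\big)\Big\},\qquad T=\max_{1\le k\le s}\frac{k}{\prod_nq_n(k)}.\tag{5}$$
Note that $T\ge s$.

**Corollary 1.** *If $M\ge C(1+\sigma^2)T$, then $H(\mathcal W,\sigma,M)\le C\sigma^2s/M$. If $T\ge2s$ and $M\le(1+\sigma^2)T/4$, then $H(\mathcal W,\sigma,M)\ge1/2$.*

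For two factors and without the term $\sqrt{k/I_n}$, (5) has the form of the upper bounds in [6, 7]. The hardest step need not be the first. Suppose $s\le\min_n\sqrt{I_n}$ and each factor has one squared entry $a\in[1/s,1/2]$ and $s-1$ equal ones. Then $T\asymp s/a^{N-1}$, attained at $k\asymp as$.

**Sparse CP Tensors.** Consider all sums of $R$ unit-rank tensors whose mode-$n$ factors are $s_n$-sparse. Weights, overlaps and cancellations are unrestricted. Let $s=\max_ns_n$, and let $T$ be given by (5) with $a_n(k)=\min(1,k/s_n)$.

**Corollary 2.** *Every such tensor has $H(\mathcal W,\sigma,M)\le C\sigma^2T/M$ when $M\ge CT$. Conversely, suppose $s\ge4$ and $s_n\le I_n/2$, and let $D\ge2$. Over the tensors of the class with norm at most one, every estimator of degree at most $D$ has worst-case mean squared error at least $D^{-C}\min(1,\sigma^2T/M)$. If $M\le T/D^C$, this error is at least $1/4$ for every $\sigma$.*

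When $s_n=s$ and $I_n=I$ for all $n$, we have $q_n(k)\ge\min(1,\sqrt k\,q_n(1))$, and so $T=\min(s,\sqrt I)^N$. In the worst case, then, a bounded number of pathways is no harder than one. For a particular tensor it can be much easier.

**The Cost of Divide-and-Conquer.** Let $w_n$ be unit vectors with $s$ nonzero entries of equal magnitude and first entry zero, where $2\le s\le\min_n\sqrt{I_n}$. Put
$$\mathcal W=w_1\circ\cdots\circ w_N+\sum_{n=1}^Ne_1\circ\cdots\circ e_1\circ w_n\circ e_1\circ\cdots\circ e_1,$$
with $w_n$ in position $n$.

**Corollary 3.** *If $M\ge C(1+\sigma^2)s$, then $H(\mathcal W,\sigma,M)\le C\sigma^2s/M$. The first component alone has $T=s^N$.*

Suppose the $N$ easy pathways are subtracted exactly and only the residual data are passed to a low-degree solver. That solver needs about $s^N$ samples, whereas SWELL learns the whole tensor from about $s$. The easy pathways reveal the factors of the hard one, and the solver never receives this information. The effect resembles staircase learning in neural networks [22].

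## Appendix A: Proofs

### A.1 The Good Event

Fix a stage and let $e=\|\widehat{\mathcal W}-\mathcal W\|^2$. Fresh residuals are Gaussian with variance $\sigma^2+e$, so with high probability $\hat\rho$ is within a factor of two of this variance. Then
$$\nu^2\asymp L(\sigma^2+e+\zeta\|\mathcal W\|^2)/M_0.\tag{6}$$

If $\mathcal B$ is independent of the batch of a sketch $\mathcal Y$, then $\langle\mathcal B,\mathcal Y-\mathcal W\rangle$ is conditionally an average of centered products of two Gaussians. Bernstein's inequality gives
$$|\langle\mathcal B,\mathcal Y-\mathcal W\rangle|\le\nu\|\mathcal B\|.\tag{7}$$
By the choice of constants, each failure probability is smaller than any prescribed power of $1/(MP)$. We use (7) only for polynomially many tensors $\mathcal B$. The good event is that (6) and all these instances of (7) hold.

For a Gram sketch, let $z_i$, $a_i$, $g_i$, $g_i'$ be the rows of $QW_{(n)}V^{1/2}$, $QW_{(n)}$, $Q(Y-W)_{(n)}$, $Q(Y'-W)_{(n)}$. Then
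$$G_{ik}-\langle z_i,z_k\rangle=a_i^\top Vg_k'+g_i^\top V(a_k+g_k').\tag{8}$$
Both $Q$ and $V$ have operator norm at most one, so $\|Va_i\|\le\|z_i\|$. Applying (7) to each coordinate of $Vg_k'$ gives $\|Vg_k'\|\le\nu\|V\|=\nu$. Applying it to the two terms of (8) then gives
$$|G_{ik}-\langle z_i,z_k\rangle|\le\nu(\|z_i\|+\|z_k\|)+\nu^2.\tag{9}$$

### A.2 Proof of Lemma 1

Consider one of the $R$ repetitions, with $Z$ formed from the current $Q$. Let $\mu=\max_i\|z_i\|$. The diagonal case of (9) gives
$$\mu\le\hat\mu+3\nu\le\|z_{i^*}\|+4\nu.$$

Inductively, $Q$ preserves $\mathbb R^{S_n}$ and is the identity on the other coordinates. For $i\notin S_n$ we then have $z_i=0$ and $|G_{ii^*}|\le\nu(\hat\mu+4\nu)$. So $x$ and $\Pi$ are supported on $S_n$, which continues the induction.

The nonzero magnitudes in $x$ lie between $\nu(\hat\mu+4\nu)$ and $(\hat\mu+4\nu)^2$. Their ratio is at most $5+\|\mathcal W\|/\nu$, so $\operatorname{rank}\Pi\le CL$ by (6).

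Each dyadic piece $b$ of $x$ satisfies $\|b\|_\infty\|b\|_1\le2\|b\|^2$. Hence $\Pi$ and $\mathrm{Id}-\Pi$ have absolute row and column sums at most $2$ and $3$. The stack of $K$ and $Q$ therefore has these sums at most $2\cdot3^R\le A$. Telescoping gives $K^\top K+Q^\top Q=\mathrm{Id}$, so we have a split.

Let $F$ be the row space of $W_{(n)}V^{1/2}$. It has dimension at most $R$ and contains every $z_i$. We show that after $l$ repetitions there is a subspace $F_l\subseteq F$ of dimension at least $\min(l,\dim F)$ with
$$\|Zv\|_\infty\le C_l\nu\|v\|\qquad(v\in F_l),$$
where $C_l\ge2$ is a constant. Start with $F_0=\{0\}$. Each repetition multiplies $\|Zv\|_\infty$ by at most $3$.

If $\|z_{i^*}\|\le2C_l\nu$, then $\mu\le(2C_l+4)\nu$, and we take $F_{l+1}=F$.

Otherwise put $v=z_{i^*}/\|z_{i^*}\|$. Now $\mu\le2\|z_{i^*}\|$, so (9) and the choice of threshold give $\big\|x/\|z_{i^*}\|-Zv\big\|_\infty\le C\nu$. Since $\Pi x=x$, we obtain $\|(\mathrm{Id}-\Pi)Zv\|_\infty\le C\nu$. The projection of $z_{i^*}$ onto $F_l$ has norm at most $C_l\nu$, so that of $v$ has norm at most $1/2$. Every unit vector of $F_{l+1}=F_l+\mathbb Rv$ is thus $v'+tv$ with $v'\in F_l$, $|t|\le2$ and $\|v'\|\le3$. This completes the induction, and $F_R=F$ gives the row bound. ∎

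### A.3 Proof of Lemma 2

By Lemma 1 and (9), we can choose the constant in $\beta$ so that all entries of $ZZ^\top$ and of the $G_l$ have magnitude at most $\beta/2$. Taking the positive semidefinite part does not increase the Frobenius norm, so $\|E_j\|\le I_n$.

Let $u,u'$ belong to a fixed orthonormal basis of $U_n$, and put $x=Qu$, $x'=Qu'$. In $\beta^{-j}x^\top(G_1\odot\cdots\odot G_j)x'$, replace the $G_l$ by $ZZ^\top$ one at a time. By (8), one replacement changes the value by
$$\beta^{-1}\sum_{i,k}x_ix_k'\,t_{ik}\big[a_i^\top Vg_k'+g_i^\top V(a_k+g_k')\big],$$
where $|t_{ik}|\le2^{1-j}$ and $t$ does not depend on the two batches of $G_l$.

The first part is linear in $\mathcal Y'-\mathcal W$. Without the factor $\beta^{-1}$, its coefficient has norm at most
$$2^{1-j}\|x'\|\,\|x\|_1\max_i\|Va_i\|\le C2^{-j}\sqrt{I_n}\,\nu.$$
The second part is linear in $\mathcal Y-\mathcal W$, and its coefficient obeys the same bound because $\|V(a_k+g_k')\|\le C\nu$. By (7), the total change is at most $Cj2^{-j}\sqrt{I_n}\le C\sqrt{I_n}$.

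Bilinearity extends this to all of $U_n$ at the cost of a factor $R$. Finally, the positive semidefinite part of a symmetric matrix dominates that matrix. ∎

### A.4 Proof of Lemma 3

In a basis matrix of $U_n$, choose $\dim U_n$ rows with the largest absolute determinant, as in [23]. Consider the run with these anchors. By Cramer's rule, every coordinate of $u\in U_n$ is a combination of its anchor coordinates with coefficients in $[-1,1]$. Thus, throughout the run,
$$\|Qu\|_\infty^2\le A^2\|u\|_\infty^2\le A^2R\,u^\top V_nu.\tag{10}$$

By Lemmas 1 and 2, always $\|V_n\|\le CL^2$. The form $V_n$ on $U_n$ is nondecreasing, with eigenvalues in $[I_n^{-1/2},CL^2]$. If a round violates $V_n^{\rm new}\preceq2V_n$ on $U_n$, the determinant of this form at least doubles. This can happen only $O(L)$ times. With enough rounds, some round therefore satisfies $V_n^{\rm new}\preceq2V_n$ on $U_n$ for every $n$.

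Take the splits of that round and the matrices $C_*V_n$, for a constant $C_*$. With $\gamma=1/(\nu^2L^C)$ and $C$ large in terms of $C_*$, each $\Gamma_n$ equals the corresponding $ZZ^\top/\beta$ times a scalar in $[0,1]$. So (2) holds. We claim that every term on the right of (3) is at most a constant multiple of $u^\top V_nu$, with a constant independent of $C_*$.

- For the first term, $\|Ku\|^2\le u^\top V_n^{\rm new}u\le2u^\top V_nu$.
- The second term is covered by (10), and the third by the initialization.
- For $j\le\log_2I_n$, Lemma 2 bounds the fourth term by $u^\top V_n^{\rm new}u+C\|u\|^2/\sqrt{I_n}$.
- For larger $j$, the fourth term is at most $2^{-j}\|Qu\|_1^2/I_n\le\|u\|^2/I_n$.

So a large $C_*$ gives a barrier. Let $h$ be its height, and let $F$ be the tensor product space of this run. Each $K_n^\top K_n$ is dominated by the projection onto the row space of $K_n$. Hence $\operatorname{dist}(\mathcal W,F)^2\le h$.

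Let $\hat F$ be the space chosen by the refit, and let $\widetilde{\mathcal Y}$ be the projection of its sketch onto $F+\hat F+\mathbb R\mathcal W$. Apply (7) to an orthonormal basis of this sum for every pair of runs. This gives $\|\widetilde{\mathcal Y}-\mathcal W\|\le\nu':=\nu L^C$. The new estimate is a nearest point to $\widetilde{\mathcal Y}$ in $F\cup\hat F$, so its distance from $\mathcal W$ is at most $\sqrt h+2\nu'$. Lowering $\gamma$ until $4\nu'^2\le1/\gamma$ completes the proof. ∎

### A.5 Proof of Theorem 1

Write $e^+=e+\zeta\|\mathcal W\|^2$ and $H=H(\mathcal W,\sigma,M')$. Lemma 3 remains true when $\gamma$ is lowered, so by (6) we may take $\gamma=16M'/(\sigma^2+e^+)$.

If $h\ge e^+/16$, then $\gamma(\sigma^2+h)\ge M'$, and so $h\le H$. In all cases $h\le H+e^+/16$. The new squared error is therefore at most
$$2H+\frac{e^+}8+\frac{\sigma^2+e^+}{8M'}\le2H+\frac{\sigma^2}{8M'}+\frac{e+\zeta\|\mathcal W\|^2}4.$$
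Iterating this $\lceil CL\rceil$ times from $e=\|\mathcal W\|^2$ gives the theorem. ∎

### A.6 Proof of Lemma 4

At most $\ell^\ell p^m$ entries of the cumulant tensor have exactly $m$ distinct indices. Such an entry is a cumulant of functions bounded by one of $m$ signed draws. The draws are taken from $[p]$ without replacement and have independent signs.

If $m=1$, every term of (1) contains the moment of the block containing $1$. This moment vanishes for an odd block and has magnitude at most $\eta/\sqrt p$ for an even block. So the entry is at most $\ell^{C\ell}\eta p^{-1/2}$ in magnitude.

Let $m\ge2$. Keep draw $t$ with probability $\lambda_t$, and otherwise replace it by an independent signed draw. The entry becomes a polynomial in $\lambda_1,\dots,\lambda_m$. By independence it vanishes whenever some $\lambda_t=0$, so all its monomials have degree at least $m$.

After averaging over signs and replacements, each moment in (1) has the form $\mathbb E\prod_t(\bar\phi_t+\lambda_t\phi_t(i_t))$. Here $i_t$ are the original draws, $|\bar\phi_t|\le1$, $|\phi_t|\le2$, and $\sum_i\phi_t(i)=0$. For a set $J$ of $j$ draws, Möbius inversion over partitions of $J$ gives
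$$\sum_{(i_t)\text{ distinct}}\ \prod_{t\in J}\phi_t(i_t)=\sum_\pi\prod_{b\in\pi}\Big[(-1)^{|b|-1}(|b|-1)!\sum_i\prod_{t\in b}\phi_t(i)\Big].$$
Partitions with a singleton contribute zero, so the magnitude is at most $j!\,2^jp^{j/2}$. There are at least $(p/\mathrm e)^j$ distinct tuples. Therefore $|\mathbb E\prod_{t\in J}\phi_t(i_t)|\le(2\mathrm ej)^jp^{-j/2}$.

It follows that the coefficients of degree $k$ in our polynomial have total magnitude at most $\ell^{C\ell}p^{-k/2}$. Setting all $\lambda_t=1$ bounds the entry by $\ell^{C\ell}p^{-m/2}$. Summing the squares of all entries proves the lemma. ∎

### A.7 Proof of Lemma 5

*Normalization.* Condition (3) is a family of inequalities $F\preceq V_n$ between quadratic forms on $U_n$. Each such $F$ also satisfies $F\preceq\mathrm{Id}$. For the fourth term this uses $\operatorname{tr}\Gamma_n^{\odot j}\le I_n$.

Define $V_n'=2(V_n^{-1}+\mathrm{Id})^{-1}$ on $U_n$. Then
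$$u^\top V_n'u=2\min_{a+b=u}\big(a^\top V_na+\|b\|^2\big)\ge u^\top Fu,$$
and also $V_n'\preceq2V_n$ and $V_n'\preceq2\,\mathrm{Id}$. Passing to the $V_n'$ and to the level $\gamma'=2^{1-N}\gamma$ can only decrease $\Gamma_n$, so it gives a barrier with the same splits. We now write $V_n,\Gamma_n$ for the new matrices. By (2) and (4),
$$\operatorname{tr}\Gamma_n\le\min(I_n,\gamma h).\tag{11}$$

*Two kinds of vectors.* Call $u\in U_n$ a *$V$-vector* if $u^\top V_nu\le1$, and a *$\Gamma$-vector* if $(Q_nu)(Q_nu)^\top\preceq\Gamma_n$. Both kinds satisfy $\|Q_nu\|_\infty\le1$.

Fix $n$, and expand $\mathcal W$ in $V_l$-orthonormal bases of the $U_l$ for $l\ne n$. The coefficients $g\in U_n$ satisfy $\Gamma_n=\gamma'\sum_g(Q_ng)(Q_ng)^\top$. So $\sqrt{\gamma'}\,\mathcal W$ is a sum of at most $R^{N-1}$ unit-rank tensors with a $\Gamma$-vector in mode $n$ and $V$-vectors in the other modes. Call this the mode-$n$ expansion.

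*One block.* Let $u_1,\dots,u_\ell\in U_n$ each be of one of the two kinds. We claim that
$$\|\kappa(O_nu_1,\dots,O_nu_\ell)\|\le\begin{cases}\ell^{C\ell}&\text{if some }u_a\text{ is a }V\text{-vector},\\ \ell^{C\ell}\sqrt{\gamma h}&\text{if }\ell\ge2.\end{cases}\tag{12}$$
For $\ell=1$, the first bound is $\|K_nu_1\|\le1$. For $\ell\ge2$ the fixed parts drop out, and we apply Lemma 4 to $x_a=Q_nu_a$, padded with zeros to length $p_n$.

Suppose, after reordering, that $u_1$ is a $V$-vector, and let $b\ni1$ have even size. If $b$ contains another $V$-vector $u_a$, the sum in Lemma 4 is at most $\|u_1\|\|u_a\|\le\sqrt{I_n}$ by (3). Otherwise, let $x$ be the entrywise product of the other $|b|-1$ vectors $x_a$. Schur's theorem gives $xx^\top\preceq\Gamma_n^{\odot(|b|-1)}$, so $\langle x_1,x\rangle^2\le I_n$ by (3). Thus $\eta=\sqrt2$ works.

If all the $u_a$ are $\Gamma$-vectors, the sum is at most $\operatorname{tr}\Gamma_n\le\sqrt{I_n\gamma h}$ by (11). Thus $\eta=\sqrt{2\gamma h}$ works. Since $\gamma h\ge1$, this proves (12).

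*All blocks.* For $d\ge2$ we have $\kappa_d(\Delta)=\kappa_d(\mathcal W')$. By the Leonov–Shiryaev formula and independence of the modes, this is a sum of at most $d^{Nd}$ terms. A term is indexed by one partition of $[d]$ for each mode, such that the incidence graph between $[d]$ and all the blocks is connected. The term is obtained from $d$ occurrences of $\mathcal W$ by applying, for each block $b$ of mode $n$, the multilinear map $(u_a)_{a\in b}\mapsto\kappa(O_nu_a:a\in b)$.

Some block has at least two elements. Root a spanning tree of the incidence graph there. For each $a\in[d]$, expand the $a$-th occurrence of $\mathcal W$ in the mode of its parent block.

Every other block has a parent $a\in[d]$. The parent block of $a$ belongs to a different mode, because $a$ lies in exactly one block of each mode. Hence every block except possibly the root receives a $V$-vector.

For each of the at most $R^{(N-1)d}$ choices of unit-rank summands, the norm factorizes over the blocks. By (12), it is at most $\gamma'^{-d/2}d^{Cd}\sqrt{\gamma h}$. Summing proves the lemma. ∎

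### A.8 Proof of Lemma 6

Subtract $\langle\mathcal X^m,\mathbb E\mathcal W'\rangle$ from the responses and $\mathbb E\mathcal W'$ from $f$. This does not increase the degree, so we may assume the coefficient is $\Delta$. Put
$$\rho=\sigma^2+h,\qquad v=\Delta/\sqrt\rho\in\mathbb R^P,\qquad r=\|v\|^2=h/\rho\le1,\qquad\theta=(\gamma\rho)^{-1/2}.$$
Divide the responses and $f$ by $\sqrt\rho$. Since $\|\Delta\|$ is constant, the response vector $y$ is now standard Gaussian and independent of $v$. Given $(y,v)$, the rows of the design matrix $X\in\mathbb R^{M\times P}$ are independent with laws $\mathcal N(y^mv,\mathrm{Id}-vv^\top)$.

Condition on a value of $y$ with $\|y\|^2\le4M$, an event of probability at least $3/4$. We will construct a random vector $\xi$ such that
$$\mathbb E\|\xi\|^2\le r/4,\qquad\mathbb E[\xi\,g(X)]=\mathbb E[v\,g(X)]\quad\text{for all polynomials }g\text{ of degree at most }D.\tag{13}$$
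Then
$$\mathbb E\|f-v\|^2=\mathbb E\|f-\xi\|^2+r-\mathbb E\|\xi\|^2\ge3r/4.$$
Averaging over $y$ and rescaling gives an error of at least $9h/16$, as required.

*Tilted moments.* For $\Theta\in\mathbb R^{M\times P}$, let $\psi_\Theta=\exp(\langle\Theta,X\rangle-\|\Theta\|^2/2)$. Then $\mathbb E[\psi_\Theta\mid v]=\mathrm e^\varphi$, where
$$\varphi=y^\top\Theta v-\tfrac12\|\Theta v\|^2.$$
We work with power series in $\Theta$ modulo terms of degree above $D$. For a tensor-valued series $F=\sum_{d\le D}F_d[\Theta^{\otimes d}]$ with $F_d$ symmetric in its $d$ arguments, set $|F|=\sum_dD^{d/2}\|F_d\|$. Nonsymmetric coefficients give an upper bound on this norm. Define
$$\mu_j=\frac{\mathbb E[v^{\otimes j}\mathrm e^\varphi]}{\mathbb E\,\mathrm e^\varphi}=\sum_{k\ge0}\frac1{k!}\,\kappa\big(v^{\otimes j},\underbrace{\varphi,\dots,\varphi}_{k}\big),\qquad1\le j\le2D.$$

Consider the part with $a$ linear and $b$ quadratic terms of $\varphi$. It has weight $1/(a!\,b!)$ and involves $\ell=j+a+2b\le3D$ occurrences of $v$, in $1+a+b$ groups. The Leonov–Shiryaev formula expands it over at most $\ell^\ell$ partitions.

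Let a contributing partition have $t$ blocks. Connectivity gives $\ell-t\ge a+b$. Since $\mathbb Ev=0$, there are no singletons, so also $\ell-t\ge\ell/2$. Lemma 5 says that $\|\kappa_d(v)\|\le d^{C_0d}\sqrt r\,\theta^{d-1}$ for a constant $C_0$. Up to a scalar of magnitude at most one, the coefficient of this term is the tensor product of $y^{\otimes a}$, $\mathrm{Id}_M^{\otimes b}$ and $t$ cumulants. As $M\theta^2\le1$, its norm is at most
$$2^aM^{(a+b)/2}\ell^{C_0\ell}r^{t/2}\theta^{\ell-t}\le\sqrt r\,\big(2\ell^{C_0}\big)^\ell(M\theta^2)^{\ell/4}.$$

Put $\omega=2\sqrt D\,(3D)^{C_0+1}(M\theta^2)^{1/4}$. Since $M\theta^2\le D^{-C}$, we may assume $\omega\le1/(8\sqrt D)$. Summing over $a$ and $b$,
$$|\mu_j|\le\sqrt r\sum_{a,b}\frac{\omega^{j+a+2b}}{a!\,b!}\le2\sqrt r\,\omega^j.\tag{14}$$

*The certificate.* On $\mathbb R^P$-valued series, define the linear operator
$$(\Lambda F)(\Theta)=\frac{\mathbb E[F(\Theta-\Theta vv^\top)\,\mathrm e^\varphi]}{\mathbb E\,\mathrm e^\varphi}.$$
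By the binomial formula, $\Lambda F-F$ is a sum over $1\le j\le d\le D$ of $\pm\binom dj$ times a contraction of $F_d$ with $\mu_{2j}$. The Frobenius norm of a contraction of two tensors is at most the product of their norms. So (14) gives
$$|\Lambda F-F|\le\sum_{j=1}^DD^j|\mu_{2j}|\,|F|\le|F|/2.$$
Thus $\Lambda$ is invertible, and $F=\Lambda^{-1}\mu_1$ satisfies $|F|\le4\omega\sqrt r\le\sqrt r/2$.

Let $\xi=\sum_dF_d[\,{:}(X-yv^\top)^{\otimes d}{:}\,]$, where the Wick products are taken conditionally on $v$. We use two standard properties of Wick products [24]. First, different degrees are orthogonal, and for covariance at most $\mathrm{Id}$ the term of degree $d$ has second moment at most $d!\,\|F_d\|^2$. Hence $\mathbb E\|\xi\|^2\le|F|^2\le r/4$.

Second, if the Gaussian is shifted by a vector $z$, its $d$-th Wick product has mean $z^{\otimes d}$. Tilting by $\psi_\Theta$ shifts $X$ by $\Theta-\Theta vv^\top$. Hence
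$$\mathbb E[\xi\psi_\Theta\mid v]=F(\Theta-\Theta vv^\top)\,\mathrm e^\varphi.$$
Since $\Lambda F=\mu_1$, the series $\mathbb E[\xi\psi_\Theta]$ and $\mathbb E[v\psi_\Theta]$ agree through degree $D$. The corresponding coefficients of $\psi_\Theta$ are multiples of the Hermite polynomials, and they span all polynomials of degree at most $D$. This proves (13). ∎

### A.9 Proof of Theorem 2

Take any barrier with $\gamma(\sigma^2+h)\ge MD^C$. If $\gamma h\ge1$, Lemma 6 gives $\operatorname{Risk}(f)\ge h/2$. Otherwise $\gamma\sigma^2\ge MD^C-1\ge M$, so $h<1/\gamma\le\sigma^2/M$. In both cases $\operatorname{Risk}(f)\ge h/2-\sigma^2/M$. Take the supremum over barriers. ∎

### A.10 Proofs of the Corollaries

We use the following observation in each upper bound. If a barrier counted in $H(\mathcal W,\sigma,M)$ has $\gamma h\le B\le M/2$, then $\gamma\sigma^2\ge M/2$, and so $h\le2B\sigma^2/M$.

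**Corollary 1, upper bound.** A barrier counted in $H$ has $\gamma\ge M/(1+\sigma^2)\ge CT$. Put
$$t_n=Q_nw_n,\qquad m_n=w_n^\top V_nw_n,\qquad\lambda=\gamma\prod_nm_n,\qquad k=\min\{s,\max(1,\lfloor\lambda\rfloor)\}.$$
Then $\Gamma_n=(\lambda/m_n)t_nt_n^\top$, so (2) and (3) give $\|t_n\|_\infty^2\le m_n/k$. From $w_n=K_n^\top K_nw_n+Q_n^\top t_n$ we get $a_n(k)\le(1+A)^2m_n$.

If $\|t_n\|^2\le1/2$, then $m_n\ge1/2$. Otherwise the last two terms of (3) give $m_n^2\ge\max(1,\lambda/4)/I_n$. In both cases $m_n\ge c\,q_n(k)$.

It follows that $\lambda\ge c\gamma k/T\ge2k$, which forces $k=s$. Then all $m_n\ge c$, and $\operatorname{tr}\Gamma_n\le s$ gives $\gamma\|t_n\|^2\le Cs$. By (4), $\gamma h\le Cs$.

**Corollary 1, lower bound.** Let $k$ attain the maximum in (5). Let $K_n$ keep the $\lfloor k/2\rfloor$ largest coordinates of $w_n$, or all of $S_n$ if it is smaller, and let $Q_n$ keep the rest. Take $V_n=q_n(k)\,\mathrm{Id}$ and $\gamma=T/2$. Then
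$$\Gamma_n=\frac{k}{2q_n(k)}t_nt_n^\top,\qquad\|t_n\|_\infty^2\le\frac{q_n(k)}{\lfloor k/2\rfloor+1}.$$
This gives (2), and the first three terms of (3) are at most $q_n(k)$ for $u=w_n$. The fourth is at most
$$\operatorname{tr}\Gamma_n/I_n\le\min\{1,\,k/(q_n(k)I_n)\}\le q_n(k).$$
So we have a barrier of height $h=1-\prod_na_n(\lfloor k/2\rfloor)$. If $T\ge2s$, then $\prod_nq_n(k)\le1/2$. Hence $h\ge1/2$ and $\gamma(\sigma^2+h)\ge(1+\sigma^2)T/4$. ∎

**Corollary 2, upper bound.** Take any barrier with $h>0$. Since $|S_n|\le Rs_n$, condition (3) gives
$$u^\top V_nu\ge c\Big[\|K_nu\|^2+(Q_nu)^\top\big(q_n(1)\,\mathrm{Id}+\Gamma_n/I_n\big)(Q_nu)\Big].\tag{15}$$
Choose an orthonormal basis of $K_nU_n$ and an orthonormal eigenbasis of $\Gamma_n$ on $Q_nU_n$. Expand the image of $\mathcal W$ under the stacked splits in these bases. There are at most $(2R)^N$ coefficients. So some coefficient with square at least $ch$ uses an eigenvector in a nonempty set $J$ of modes, and a vector of $K_nU_n$ in the other modes.

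For $n\in J$, let $g_n$ be the eigenvalue and put $m_n=q_n(1)+g_n/I_n$. The right side of (15) is diagonal in the chosen bases. The definition of $\Gamma_n$ therefore gives
$$g_nm_n\ge\lambda:=c\,\gamma h\prod_{l\in J}m_l\qquad(n\in J).$$
By (2), $g_n\le\min(Rs_n,I_n)$. Consequently $m_n\le2$, $\lambda\le2Rs$, and
$$m_n\ge\max\big\{q_n(1),\ \lambda/(Rs_n),\ \sqrt{\lambda/I_n}\big\}.$$
With $k=\min\{s,\max(1,\lfloor\lambda\rfloor)\}$ we get $\lambda\le2Rk$ and $m_n\ge q_n(k)/R$. Thus $\gamma h\le Ck/\prod_{n\in J}q_n(k)\le CT$.

**Corollary 2, lower bound.** Take unit factors with $s_n$ entries of equal magnitude, and use the barrier from Corollary 1 with $R=1$. Its height is at least $1/2$, because $k\le s$. Its random copies are signed permutations of the tensor, so they lie in the class.

After scaling the tensor by $\alpha\in(0,1]$, we have $\gamma=T/(2\alpha^2)$, $h\ge\alpha^2/2$ and $\gamma h\ge T/4\ge1$. Lemma 6 gives error at least $\alpha^2/4$ whenever $\gamma(\sigma^2+h)\ge MD^C$. For the first claim we may assume $\sigma>0$ and take $\alpha^2=\min\{1,\sigma^2T/(2MD^C)\}$. For the second, take $\alpha=1$. ∎

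**Corollary 3.** A barrier counted in $H$ has $\gamma\ge M/(\sigma^2+N+1)\ge Cs$. For $u\in U_n=\operatorname{span}(e_1,w_n)$,
$$|u_1|\le\|K_nu\|+A\|Q_nu\|_\infty,$$
so $V_n\succeq c\,e_1e_1^\top$ on $U_n$.

Contracting $\mathcal W$ with $e_1$ in all modes except $n$ gives $w_n$. Hence $c\gamma\|Q_nw_n\|^2\le\operatorname{tr}\Gamma_n\le s+1$, and so $\|K_nw_n\|^2\ge1/2$. For $u=u_1e_1+tw_n$, this gives $|t|\le\sqrt2\,(\|K_nu\|+|u_1|)$. Therefore $V_n\succeq c\,\mathrm{Id}$ on $U_n$ for every $n$.

Now $c\gamma\|\mathcal W\times_nQ_n\|^2\le\operatorname{tr}\Gamma_n\le s+1$, and (4) gives $\gamma h\le Cs$. For the first component alone, $q_n(k)=k/s$, so $T=s^N$. ∎
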